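# Asymptotically Optimal SNR-Independent Detectors for Multidimensional Constellations

Claude

*Autonomous unpublished manuscript*

**Abstract.** For nonequally likely symbols on the additive white Gaussian noise channel, the maximum a posteriori (MAP) detector needs to know the signal-to-noise ratio (SNR), whereas the maximum likelihood (ML) detector does not. At high SNR, their error probabilities are known to differ by a constant factor: a pair of points at minimum distance contributes the geometric mean of its two probabilities under MAP detection and the arithmetic mean under ML detection. We ask how much of this gap is unavoidable when the decision regions may not depend on the SNR. For any finite constellation in $N$ dimensions, the best coefficient that such a detector can guarantee at high SNR is shown to be given by the power mean of order $2/(N+1)$. This holds for both symbol and bit error probability, and a weighted minimum-distance rule attains it. For two points, the same constant is the best ratio to the ML error probability that can be guaranteed over all SNRs. We also prove that a single set of decision regions can have a lower symbol error probability than the Voronoi regions at every SNR if and only if $N\ge2$ and the input distribution is nonuniform.

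## I. Introduction

The symbol error probability (SEP) and bit error probability (BEP) of a constellation on the additive white Gaussian noise (AWGN) channel are governed at high signal-to-noise ratio (SNR) by the pairs of points at minimum distance. For maximum likelihood (ML) detection, this principle has a long history [1]–[3]. Exact asymptotics for the maximum a posteriori (MAP) detector were obtained in [4] for one dimension, and by Alvarado, Agrell, and Brännström [5] for any number of dimensions. The latter work shows that ML detection loses a constant factor whenever two points at minimum distance have different probabilities.

The reason given in [5] for using ML detection nonetheless is that its decision regions do not change with the SNR. The ML detector, however, gives up two things at once: it uses neither the noise variance nor the input distribution. Only the first is required for the regions to be fixed. This raises the question of what the best fixed decision regions are, and whether they are the Voronoi regions.

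Detection with an unknown noise variance has been approached in several ways. The variance can be estimated or its mismatch tolerated [6], [7], or it can be integrated out [8]. Feder and Merhav [9] proposed to judge a detector by the worst-case ratio of its error probability to that of a detector that knows the parameter. Our criterion is a high-SNR version of theirs. Their analysis centers on error exponents, whereas here ML detection already has the optimal exponent and only the coefficient is at stake. Recently, Zlatanov [10] compared the leading coefficients of fixed and SNR-dependent *codebooks*, for equally likely messages and ML decoding. We know of no earlier determination of the best coefficient for fixed *detectors*. The results of [5] place it between the MAP and ML coefficients.

In this paper, we determine this coefficient for every finite constellation, labeling, and input distribution. Unlike the MAP and ML coefficients, it depends on the number of dimensions $N$. It is a sum of power means of order $2/(N+1)$, which reduce to the ML terms for $N=1$ and tend to the MAP terms as $N\to\infty$. The converse covers all measurable and randomized detectors. For the SEP, we also obtain two results valid at every SNR: a union bound with the same power means, and, for $N\ge2$ and nonuniform inputs, fixed regions that always outperform the Voronoi regions.

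Section II sets up the problem, and Section III gives the bounds on which the analysis rests. Section IV contains the main results and examples, and Section V concludes. The proofs are in the appendices.

## II. Preliminaries

### A. System Model

The channel is $\boldsymbol Y=\boldsymbol X+\boldsymbol Z$ in $\mathbb R^N$, where $\boldsymbol Z$ has independent zero-mean Gaussian components of variance $\sigma^2$. With $\lambda=1/(2\sigma^2)$, its transition density is

$$f(\boldsymbol y|\boldsymbol x)=(\lambda/\pi)^{N/2}e^{-\lambda\|\boldsymbol y-\boldsymbol x\|^2}.$$

The input takes $M\ge2$ distinct values $\boldsymbol x_1,\dots,\boldsymbol x_M$ with probabilities $p_i>0$, none of which depend on $\sigma$. The points need not span $\mathbb R^N$. We write $\delta_{ij}=\|\boldsymbol x_i-\boldsymbol x_j\|$, and $d=\min_{i\ne j}\delta_{ij}$ is the minimum Euclidean distance (MED). The functions

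$$u_i(\boldsymbol y)=\|\boldsymbol y-\boldsymbol x_i\|^2-d^2/4$$

define the disjoint open *packing balls* $\mathcal B_i=\{u_i<0\}$.

A *fixed detector* is a measurable map $\phi=(\phi_1,\dots,\phi_M)$ from $\mathbb R^N$ to the probability vectors, where $\phi_j(\boldsymbol y)$ is the probability of deciding $\boldsymbol x_j$ upon receiving $\boldsymbol y$. It may depend on the constellation, the labeling, and the input distribution, but not on $\sigma$.

### B. Error Probability

Following [5], we treat the SEP and BEP together by writing

$$P^\phi(\sigma)=\sum_{i,j}p_ih_{ij}\int\phi_j(\boldsymbol y)f(\boldsymbol y|\boldsymbol x_i)\,\mathrm d\boldsymbol y,\qquad D^\phi(\sigma)=\frac{P^\phi(\sigma)}{Q(d/(2\sigma))},\tag{1}$$

where $Q$ is the Gaussian tail function and $h_{ii}=0$. The SEP, denoted by $P_{\rm s}$, corresponds to $h_{ij}=1$ for $i\neq j$. For the BEP, $M=2^m$ and $h_{ij}$ is the Hamming distance between the $m$-bit labels divided by $m$. Every binary word is then a label, so bit-wise detectors are included. Unless a result is stated for the SEP, $h$ may be any metric on $\{1,\dots,M\}$.

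By [5, Th. 3], the normalized error probabilities of the ML and MAP detectors converge as $\sigma\to0$ to

$$B^{\rm ml}=\sum_{\delta_{ij}=d}h_{ij}\frac{p_i+p_j}{2},\qquad B^{\rm map}=\sum_{\delta_{ij}=d}h_{ij}\sqrt{p_ip_j},\tag{2}$$

respectively. Sums of this form run over ordered pairs $(i,j)$.

Throughout, $k=(N-1)/2$ and $\nu=(N+1)/2$. We define

$$\mu_{ij}=\left(\frac{p_i^{1/\nu}+p_j^{1/\nu}}{2}\right)^{\nu},\qquad B^{\rm fix}=\sum_{\delta_{ij}=d}h_{ij}\mu_{ij},\tag{3}$$

so that $\mu_{ij}$ is the power mean of order $2/(N+1)$ of $p_i$ and $p_j$. The numbers

$$a_{ij}=\frac{p_i^{1/\nu}-p_j^{1/\nu}}{p_i^{1/\nu}+p_j^{1/\nu}}=-a_{ji}$$

lie in $(-1,1)$ and satisfy

$$p_i=\mu_{ij}(1+a_{ij})^\nu,\qquad p_j=\mu_{ij}(1-a_{ij})^\nu.\tag{4}$$

Since $\nu=k+1$, it follows that

$$p_i(1+a_{ij})^{-k}+p_j(1-a_{ij})^{-k}=2\mu_{ij}.\tag{5}$$

Finally, $\ell_{ij}=\frac12|\log(p_i/p_j)|$, $x^+=\max\{x,0\}$, and $G$ is a gamma random variable with density $x^{k-1}e^{-x}/\Gamma(k)$ on $x>0$. For $N=1$, we set $G=0$.

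## III. Error Probability Bounds

The pairwise decision regions of the ML and MAP detectors are half-spaces. We replace them by regions bounded by paraboloids.

For a pair $i\ne j$ with midpoint $\overline{\boldsymbol x}_{ij}$, let $t=\langle\boldsymbol y-\overline{\boldsymbol x}_{ij},\boldsymbol x_j-\boldsymbol x_i\rangle$, and let $s$ be the squared distance from $\boldsymbol y$ to the line through the two points. Then

$$\|\boldsymbol y-\boldsymbol x_i\|^2=\frac{\delta_{ij}^2}{4}+s+t+\frac{t^2}{\delta_{ij}^2},\qquad \|\boldsymbol y-\boldsymbol x_j\|^2=\frac{\delta_{ij}^2}{4}+s-t+\frac{t^2}{\delta_{ij}^2}.\tag{6}$$

For $|a|<1$, define

$$\mathcal H_{ij}(a)=\{\boldsymbol y:t\ge as\},\qquad \Pi_{ij}(a)=\Pr\{\boldsymbol Y\in\mathcal H_{ij}(a)\mid\boldsymbol X=\boldsymbol x_i\}.$$

The opposite region $\{t\le as\}$ is $\mathcal H_{ji}(-a)$, and $\Pi_{ji}=\Pi_{ij}$ by symmetry. The ML half-space is obtained for $a=0$.

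**Lemma 1.** For any $i\ne j$ and $|a|<1$,

$$\lim_{\sigma\to0}\frac{\Pi_{ij}(a)}{Q(\delta_{ij}/(2\sigma))}=(1+a)^{-k}.\tag{7}$$

Moreover, for every $\sigma>0$,

$$(1+a)^\nu\,\Pi_{ij}(a)+(1-a)^\nu\,\Pi_{ij}(-a)\le2Q\Big(\frac{\delta_{ij}}{2\sigma}\Big).\tag{8}$$

*Proof:* See Appendix A.

The limit (7) is a special case of Breitung's curvature formula for Gaussian integrals [11]. We prove it together with the nonasymptotic inequality (8).

The next two lemmas are lower bounds for arbitrary fixed detectors.

**Lemma 2.** For every $\varepsilon>0$, there is a $W>1$ such that, for every fixed detector $\phi$ and every $0<\sigma_0\le1/W$,

$$\sup_{\sigma_0/W\le\sigma\le\sigma_0}D^\phi(\sigma)\ge B^{\rm fix}-\varepsilon.$$

*Proof:* See Appendix B.

**Lemma 3.** If, for some $j$, a fixed detector has $\phi_j<1$ on a subset of $\mathcal B_j$ of positive volume, then $D^\phi(\sigma)\ge e^{c/\sigma^2}$ for some $c>0$ and all sufficiently small $\sigma$.

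*Proof:* See Appendix B.

## IV. Performance of the Best Fixed Detectors

### A. Main Results

The first theorem identifies the best high-SNR coefficient and a detector that attains it.

**Theorem 4.** For any constellation and input distribution, and for both SEP and BEP,

$$\min_{\phi\ \mathrm{fixed}}\ \limsup_{\sigma\to0}\frac{P^\phi(\sigma)}{Q(d/(2\sigma))}=B^{\rm fix}=\sum_{\delta_{ij}=d}h_{ij}\left(\frac{p_i^{2/(N+1)}+p_j^{2/(N+1)}}{2}\right)^{(N+1)/2}.\tag{9}$$

The minimum is attained, with the upper limit being a limit, by

$$\hat{\boldsymbol X}(\boldsymbol y)=\mathop{\rm argmin}_{\boldsymbol x_j}\ \frac{\|\boldsymbol y-\boldsymbol x_j\|^2-d^2/4}{p_j^{2/(N+1)}}.\tag{10}$$

*Proof:* See Appendix C.

The same power means give a union bound at every SNR.

**Theorem 5.** For any constellation and input distribution, there is a deterministic fixed detector such that, for every $\sigma>0$,

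$$P^\phi_{\rm s}(\sigma)\le\sum_{i\ne j}\mu_{ij}\,Q\Big(\frac{\delta_{ij}}{2\sigma}\Big).\tag{11}$$

For $M=2$,

$$\min_{\phi\ \mathrm{fixed}}\ \sup_{\sigma>0}\frac{P_{\rm s}^\phi(\sigma)}{P_{\rm s}^{\rm ml}(\sigma)}=2\mu_{12},\tag{12}$$

and the minimum is attained by deciding $\boldsymbol x_2$ on $\mathcal H_{12}(a_{12})$ and $\boldsymbol x_1$ elsewhere.

*Proof:* See Appendix D.

For $M>2$, a smaller union bound does not imply a smaller error probability. The next theorem compares the exact SEPs.

**Theorem 6.**

(a) If $N\ge2$ and the input distribution is nonuniform, there is a deterministic fixed detector with $P_{\rm s}^\phi(\sigma)<P_{\rm s}^{\rm ml}(\sigma)$ for every $\sigma>0$. It can be chosen to attain the minimum in (9) for the SEP as well.

(b) If $N=1$, every fixed detector that differs from the ML detector on a set of positive measure has $P_{\rm s}^\phi(\sigma)>P_{\rm s}^{\rm ml}(\sigma)$ for all sufficiently small $\sigma$.

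*Proof:* See Appendix E.

For uniform inputs, the ML and MAP detectors coincide. The conditions in (a) are therefore necessary and sufficient for a fixed detector to have a lower SEP than ML detection at every SNR.

Theorem 4 leaves open whether a fixed detector can match the MAP detector along some sequence of SNRs. The last theorem gives the exact limit of this possibility.

**Theorem 7.** For any constellation and input distribution, and for both SEP and BEP,

$$\min_{\phi\ \mathrm{fixed}}\ \liminf_{\sigma\to0}D^\phi(\sigma)=B^{\rm seq}:=\sum_{\delta_{ij}=d}h_{ij}\sqrt{p_ip_j}\;\mathbb E\cosh\big((\ell_{ij}-G)^+\big).\tag{13}$$

If $p_i\ne p_j$ for some pair at MED, then

$$B^{\rm map}<B^{\rm seq}<B^{\rm fix}<B^{\rm ml}\quad(N\ge2),\qquad B^{\rm map}<B^{\rm seq}=B^{\rm fix}=B^{\rm ml}\quad(N=1).$$

Otherwise, all four constants are equal.

*Proof:* See Appendix F.

### B. Discussion

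The dependence on $N$ has a simple cause. When $\sigma$ is known, the $N-1$ components of $\boldsymbol Y$ orthogonal to $\boldsymbol x_j-\boldsymbol x_i$ are irrelevant for deciding between the two points [12, Ch. 4]. When $\sigma$ is unknown, they measure it, since $s$ is distributed as $2\sigma^2G$ under both hypotheses. A curved boundary uses this measurement to shift the threshold. By Lemma 2, the coefficient $B^{\rm fix}$ remains essentially unavoidable even if the SNR is known to lie in a given range, once that range is high and wide enough in dB.

The rule (10) differs from ML detection by one offset and one weight per point. Outside the packing balls, it maximizes $p_j/L_j^{N+1}$, where $L_j$ is the length of a tangent from $\boldsymbol y$ to $\mathcal B_j$. Its boundaries are pieces of spheres and hyperplanes, and partitions of this type are known as Möbius diagrams [13]. The finite-SNR guarantees of Theorems 5 and 6 are proved for two other detectors, both built from paraboloids.

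The offset $d^2/4$ is essential. Maximizing the likelihood over $\sigma$, or integrating it against $\mathrm d\sigma/\sigma$ in the manner of [8], leads to the rule that maximizes $p_j\|\boldsymbol y-\boldsymbol x_j\|^{-N}$. If $p_i>p_j$ for a pair at MED, this rule rejects $\boldsymbol x_j$ in a neighborhood of the midpoint, and hence on part of $\mathcal B_j$. By Lemma 3, it is exponentially worse than ML detection. The same is true of a MAP detector frozen at any nominal SNR.

The size of the gain can be read from (3). Since $\nu\geq1$, we have $\mu_{ij}\ge2^{-\nu}(p_i+p_j)$, and thus $B^{\rm fix}\ge2^{-(N-1)/2}B^{\rm ml}$. In two dimensions, the improvement over ML detection in (9) is therefore at most a factor $\sqrt2$. In the other direction,

$$\mu_{ij}=\sqrt{p_ip_j}\,\cosh^\nu(\ell_{ij}/\nu)\le\sqrt{p_ip_j}\,\exp\Big(\frac{\ell_{ij}^2}{N+1}\Big).$$

Theorem 4 also covers receivers that estimate the SNR from a block. Suppose that $n$ independent symbols and $n_0$ real noise-only samples are observed with the same unknown $\sigma$, and that the SEP or BEP is averaged over the $n$ symbols. This is a product constellation in $nN+n_0$ dimensions, with the average of $h$ as its metric. Its pairs at MED differ in exactly one symbol. Because the power mean is homogeneous, the probabilities of the other symbols factor out and sum to one. The best coefficient over all joint estimation and detection schemes is thus (9) with $N$ replaced by $nN+n_0$.

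### C. Examples

**Example 1.** Let $\boldsymbol x_1=(-1,0)$ and $\boldsymbol x_2=(1,0)$ have probabilities $0.9$ and $0.1$. This is binary signaling with a receiver that also observes the quadrature component. Here $a_{12}\approx0.625$ and $2\mu_{12}\approx0.8693$. By Theorem 5, deciding $\boldsymbol x_2$ when $y_1\ge a_{12}y_2^2/2$ reduces the error probability of ML detection by more than 13% at every SNR. No fixed detector guarantees a reduction of 13.1%. With one more noise-only dimension ($N=3$), the four constants of Theorem 7 are $0.6$, $0.710$, $0.8$, and $1$. △

**Example 2.** The constellation $(-1,0,2)$ with probabilities $(0.62,0.07,0.31)$ was studied in [5, Example 2]. Its SEP coefficients are $B^{\rm ml}=0.690$ and $B^{\rm map}=0.417$. Placing it on a line in $\mathbb R^N$ changes neither of them, while (9) gives the following values.

| $N$ | 1 | 2 | 3 | 4 | 8 | 16 | $\to\infty$ |
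|---|---|---|---|---|---|---|---|
| $B^{\rm fix}$ | 0.690 | 0.601 | 0.553 | 0.525 | 0.475 | 0.447 | 0.417 |

For $N=3$, exactly half of the gap is recovered. This holds for every three-dimensional constellation, since the power mean of order $1/2$ is the average of the arithmetic and geometric means. △

## V. Conclusions

The high-SNR SEP and BEP of three detectors are described by the single expression

$$P(\sigma)\sim Q\Big(\frac{d}{2\sigma}\Big)\sum_{\delta_{ij}=d}h_{ij}\Big(\frac{p_i^{\,r}+p_j^{\,r}}{2}\Big)^{1/r}.$$

The cases $r=1$ (ML) and $r\to0$ (MAP) are those of [5]. The best fixed detector, in the sense of (9), has $r=2/(N+1)$. In one dimension, the whole penalty of ML detection is thus the price of not knowing the SNR. In higher dimensions, part of it is removed by curving the decision boundaries, and for nonuniform inputs the SEP can be lowered at all SNRs simultaneously.

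The finite-SNR results were proved for the SEP only, and their BEP counterparts remain open. So does the smallest worst-case ratio to the MAP error probability over all SNRs.

## Appendix A: Proof of Lemma 1

Let $\beta=\delta_{ij}/(2\sigma)$. Given $\boldsymbol X=\boldsymbol x_i$, the coordinate $t$ is Gaussian with mean $-\delta_{ij}^2/2$ and variance $\delta_{ij}^2\sigma^2$. It is independent of $s$, which is distributed as $2\sigma^2G$. Hence $\Pi_{ij}(a)=\mathbb E\,Q(\beta+aG/\beta)$.

Define $\Lambda(x)=e^xQ(\beta+x/\beta)$. A change of variable in the integral defining $Q$ gives

$$\Lambda(x)=c_\beta\int_0^\infty e^{-z}\psi(x+z)\,\mathrm dz,\qquad \psi(w)=e^{-w^2/(2\beta^2)},\qquad c_\beta=\frac{e^{-\beta^2/2}}{\beta\sqrt{2\pi}}.$$

Absorbing the factor $e^{-aG}$ into the gamma density, we obtain

$$\Pi_{ij}(a)=\mathbb E\big[e^{-aG}\Lambda(aG)\big]=(1+a)^{-k}\,\mathbb E\,\Lambda\Big(\frac{aG}{1+a}\Big).\tag{14}$$

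The function $\Lambda/c_\beta$ is bounded by one and tends to one pointwise as $\beta\to\infty$. Since $\Lambda(0)=Q(\beta)$, dominated convergence proves (7).

For (8), we may assume $a\ge0$. Put $x=aG/(1+a)$ and $x'=aG/(1-a)$, so that $x,x'\ge0$ and $(1+a)x=(1-a)x'$. By (14), it suffices to show that

$$(1+a)\Lambda(x)+(1-a)\Lambda(-x')\le2\Lambda(0).\tag{15}$$

The function $\psi$ is a mixture of indicator functions of intervals $[-b,b]$. It is therefore enough to prove (15) with $\Lambda$ replaced by

$$\Lambda_b(w)=\int_0^\infty e^{-z}\,\mathbf 1\{|w+z|\le b\}\,\mathrm dz,\qquad b>0,$$

for which $\Lambda_b(0)=1-e^{-b}$.

If $x\le b$, we use $\Lambda_b(w)\le1-e^{w-b}$, valid for $w\le b$. Jensen's inequality gives $(1+a)e^x+(1-a)e^{-x'}\ge2$, so the left-hand side of (15) is at most $2(1-e^{-b})$.

If $x>b$, then $\Lambda_b(x)=0$. The integral defining $\Lambda_b(-x')$ extends over an interval of length at most $2b$, so $\Lambda_b(-x')\le1-e^{-2b}\le2(1-e^{-b})$. This proves (15) in both cases. ∎

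## Appendix B: Proofs of Lemmas 2 and 3

We start with three facts that are also used in the later appendices.

First, if a set is at distance greater than $d/2$ from $\boldsymbol x_i$, the chi-square tail bound shows that its probability given $\boldsymbol x_i$ is $o(Q(d/(2\sigma)))$. We call such a set *negligible for* $\boldsymbol x_i$. Any closed set that misses the closure of $\mathcal B_i$ is negligible for $\boldsymbol x_i$.

Second, if $\delta_{ij}=d$ and $l\notin\{i,j\}$, then

$$\|\boldsymbol x_l-\overline{\boldsymbol x}_{ij}\|^2=\frac{\delta_{li}^2+\delta_{lj}^2}{2}-\frac{d^2}{4}\ge\frac{3d^2}{4},$$

a bound also used in [5, App. B]. Distinct unordered pairs at MED therefore have distinct midpoints. We fix disjoint open balls $\mathcal U_{ij}$ centered at these midpoints. We take them so small that $\boldsymbol x_i$ and $\boldsymbol x_j$ are the two nearest points throughout $\mathcal U_{ij}$, and that $\mathcal U_{ij}$ is negligible for every other point.

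Third, $Q(d/(2\sigma))\sim e^{-\lambda d^2/4}/(d\sqrt{\pi\lambda})$. For a pair at MED and $N\ge2$, functions of $(s,t)$ are integrated with the volume element $\pi^ks^{k-1}\mathrm ds\,\mathrm dt/(d\,\Gamma(k))$. Thus

$$\frac{f(\boldsymbol y|\boldsymbol x_i)\,\mathrm d\boldsymbol y}{Q(d/(2\sigma))}=(1+o(1))\,\lambda^\nu e^{-\lambda u_i}\,\frac{s^{k-1}\mathrm ds}{\Gamma(k)}\,\mathrm dt,\tag{16}$$

and likewise for $\boldsymbol x_j$, where the $o(1)$ term does not depend on $\boldsymbol y$. For $N=1$, the measure $s^{k-1}\mathrm ds/\Gamma(k)$ is replaced by a unit mass at $s=0$.

*Proof of Lemma 2.* We use the classical method of bounding a worst-case risk by Bayes risks for increasingly diffuse priors [14, Ch. 5]. Let

$$\overline D=\frac1T\int_{\lambda_0}^{\lambda_0e^T}D^\phi\,\frac{\mathrm d\lambda}{\lambda},\qquad K(u)=\int_{\lambda_0}^{\lambda_0e^T}\lambda^{\nu-1}e^{-\lambda u}\,\mathrm d\lambda.$$

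The interval in the lemma corresponds to $\lambda_0=1/(2\sigma_0^2)$ and $T=2\log W$. It suffices to prove $\liminf\overline D\ge B^{\rm fix}$ along any sequence with $\lambda_0\to\infty$ and $T\to\infty$, where $\phi$ may change along the sequence.

In (1), we keep only the outputs in the balls $\mathcal U_{ij}$, and in each ball only the inputs $\boldsymbol x_i$ and $\boldsymbol x_j$. Since $\phi$ does not depend on $\lambda$, averaging (16) shows that deciding $\boldsymbol x_l$ has a cost proportional to

$$h_{il}p_iK(u_i)+h_{jl}p_jK(u_j)\ge h_{ij}\min\{p_iK(u_i),p_jK(u_j)\},$$

where we used the triangle inequality for $h$. Hence $\overline D\ge(1+o(1))\sum h_{ij}I_{ij}$, summed over unordered pairs at MED, where

$$I_{ij}=\frac1T\iint_{\mathcal U_{ij}}\min\{p_iK(u_i),p_jK(u_j)\}\,\frac{s^{k-1}\mathrm ds}{\Gamma(k)}\,\mathrm dt.$$

This bound does not involve $\phi$, and it remains to show that $\liminf I_{ij}\ge2\mu_{ij}$.

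Let $N\ge2$. We restrict the integral to $s=e^{-\theta T}/\lambda_0$ with $0<\theta<1$ and put $t=\eta s$ with $\eta\in\mathbb R$. Then $s^{k-1}\mathrm ds\,\mathrm dt/T$ becomes $s^\nu\mathrm d\theta\,\mathrm d\eta$. For fixed $(\theta,\eta)$, the corresponding outputs eventually lie in $\mathcal U_{ij}$, and (6) gives $u_i/s\to1+\eta$ and $u_j/s\to1-\eta$. Furthermore,

$$s^\nu K(u_i)=\int_{e^{-\theta T}}^{e^{(1-\theta)T}}x^{\nu-1}e^{-xu_i/s}\,\mathrm dx.$$

By Fatou's lemma, the lower limit of this expression is at least $\Gamma(\nu)/((1+\eta)^+)^\nu$, where $1/0=\infty$. The same holds for $u_j$ with $\eta$ replaced by $-\eta$. A second application of Fatou's lemma, with $\Gamma(\nu)/\Gamma(k)=k$, yields

$$\liminf I_{ij}\ge k\int_{-\infty}^{\infty}\min\left\{\frac{p_i}{((1+\eta)^+)^\nu},\frac{p_j}{((1-\eta)^+)^\nu}\right\}\mathrm d\eta.$$

By (4), the first term is the smaller one for $\eta>a_{ij}$ and the second for $\eta<a_{ij}$. The right-hand side thus equals $p_i(1+a_{ij})^{-k}+p_j(1-a_{ij})^{-k}$, which is $2\mu_{ij}$ by (5).

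For $N=1$, we substitute $t=\pm e^{-\theta T}/\lambda_0$ with $0<\theta<1$, so that $\mathrm dt/T$ becomes $|t|\,\mathrm d\theta$. For $t>0$, the same argument gives $\liminf|t|K(u_i)\ge1$ and $|t|K(u_j)\to\infty$. For $t<0$, the roles are reversed. Hence $\liminf I_{ij}\ge p_i+p_j=2\mu_{ij}$. ∎

*Proof of Lemma 3.* For some $r<d/2$, the function $1-\phi_j$ has a positive integral over the ball of radius $r$ around $\boldsymbol x_j$. Since $h_{jl}>0$ for $l\ne j$, we obtain $P^\phi(\sigma)\ge c'\sigma^{-N}e^{-r^2/(2\sigma^2)}$ for some $c'>0$. The claim follows from $Q(d/(2\sigma))\le e^{-d^2/(8\sigma^2)}$. ∎

## Appendix C: Proof of Theorem 4

Lemma 2 shows that $\limsup D^\phi\ge B^{\rm fix}$ for every fixed detector. It remains to evaluate (10). Let $T_{ij}$ be the probability that this rule decides $\boldsymbol x_j$ when $\boldsymbol x_i$ is sent, where $j\ne i$. Such a decision requires $\boldsymbol Y$ to lie in the closed set

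$$\mathcal E_{ij}=\{(1+a_{ij})u_j\le(1-a_{ij})u_i\}.$$

On the closure of $\mathcal B_i$, we have $u_i\le0\le u_j$. Hence $\mathcal E_{ij}$ meets this closure only where $u_i=u_j=0$. If $\delta_{ij}>d$, there is no such point, and $\mathcal E_{ij}$ is negligible for $\boldsymbol x_i$.

If $\delta_{ij}=d$, the only such point is the midpoint. By (6), the sets $\mathcal H_{ij}(a)$ with $|a|<1$ also meet the closure of $\mathcal B_i$ only there. The parts of all these sets outside any given open neighborhood of the midpoint are therefore negligible for $\boldsymbol x_i$.

Near the midpoint, $u_i$ and $u_j$ are close to zero while all other $u_l$ are bounded away from zero. Up to ties, (10) thus decides $\boldsymbol x_j$ there exactly on $\mathcal E_{ij}$. By (6), this set is given near the midpoint by

$$t\ge\frac{a_{ij}}{1-a_{ij}t/d^2}\,s.$$

For any $-1<a'<a_{ij}<a''<1$, it lies between $\mathcal H_{ij}(a'')$ and $\mathcal H_{ij}(a')$ in a sufficiently small neighborhood. Applying (7) and letting $a',a''\to a_{ij}$ gives $T_{ij}/Q(d/(2\sigma))\to(1+a_{ij})^{-k}$. Consequently,

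$$D^\phi(\sigma)\to\sum_{\delta_{ij}=d}h_{ij}p_i(1+a_{ij})^{-k}=B^{\rm fix},$$

where the last step pairs $(i,j)$ with $(j,i)$ and uses (5). ∎

## Appendix D: Proof of Theorem 5

Decide $\boldsymbol x_i$ if $\boldsymbol y\notin\mathcal H_{ij}(a_{ij})$ for all $j\ne i$. At most one index has this property, because $\mathcal H_{ij}(a_{ij})\cup\mathcal H_{ji}(a_{ji})=\mathbb R^N$. If no index has it, use the ML decision. The union bound gives

$$P_{\rm s}^\phi(\sigma)\le\sum_{i<j}\big[p_i\Pi_{ij}(a_{ij})+p_j\Pi_{ij}(-a_{ij})\big].$$

By (4) and (8), each bracket is at most $2\mu_{ij}Q(\delta_{ij}/(2\sigma))$, which proves (11).

For $M=2$, this detector agrees almost everywhere with the one in the theorem, and $P_{\rm s}^{\rm ml}(\sigma)=Q(d/(2\sigma))$. Its worst-case ratio is therefore at most $2\mu_{12}$. By Theorem 4, no fixed detector has a smaller one. ∎

## Appendix E: Proof of Theorem 6

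Part (a) is proved in three steps. We first construct a local change of the Voronoi regions that helps at every SNR. We then apply it at the midpoints of pairs at MED, and finally treat the case in which all such pairs are equally likely.

For the first step, let $p_i>p_j$, and let $\boldsymbol y_0$ be a point that is equidistant from $\boldsymbol x_i$ and $\boldsymbol x_j$ and strictly farther from all other constellation points. Near $\boldsymbol y_0$, the ML detector decides $\boldsymbol x_j$ whenever $t>0$. Write the component of $\boldsymbol y-\overline{\boldsymbol x}_{ij}$ orthogonal to $\boldsymbol x_j-\boldsymbol x_i$ as $\sqrt s\,\boldsymbol\omega$, where $\boldsymbol\omega$ lies on a unit sphere (two points if $N=2$).

Let $s_0$ be the value of $s$ at $\boldsymbol y_0$. If $s_0=0$, let $\Omega$ be the whole sphere. Otherwise, let $\Omega$ be a small neighborhood of the direction of $\boldsymbol y_0$. For $0<a<1$, define

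$$\mathcal A=\{\boldsymbol y:\ s=s_0+z,\ t=\eta z,\ 0<z<\varepsilon,\ 0<\eta<a,\ \boldsymbol\omega\in\Omega\}.$$

For small $\varepsilon$, the ML detector decides $\boldsymbol x_j$ on $\mathcal A$. By (6), reassigning $\mathcal A$ to $\boldsymbol x_i$ lowers the SEP by

$$\int_{\mathcal A}\big[p_if(\boldsymbol y|\boldsymbol x_i)-p_jf(\boldsymbol y|\boldsymbol x_j)\big]\mathrm d\boldsymbol y=C(\sigma)\int_0^a\big[p_iJ(\eta)-p_jJ(-\eta)\big]\mathrm d\eta,\tag{17}$$

where $C(\sigma)>0$ and, with $w(z)=z(s_0+z)^{k-1}$,

$$\begin{aligned}J(\eta)&=\int_0^\varepsilon w(z)\exp\Big(-\lambda(1+\eta)z-\frac{\lambda\eta^2z^2}{\delta_{ij}^2}\Big)\mathrm dz\\&=\int_0^{(1+\eta)\varepsilon}\frac{w(x/(1+\eta))}{1+\eta}\exp\Big(-\lambda x-\frac{\lambda\eta^2x^2}{\delta_{ij}^2(1+\eta)^2}\Big)\mathrm dx.\end{aligned}$$

Let $0<\eta<1$ and $\kappa=(1+\eta)/(1-\eta)$. Replacing $\eta$ by $-\eta$ in the last integral shortens the interval and decreases the exponential. It multiplies the factor in front of the exponential by $\kappa\,w(\kappa z)/w(z)$, where $z=x/(1+\eta)$. This ratio is at most $\kappa^\rho$, with $\rho=\nu$ if $s_0=0$ and $\rho=\max\{\nu,2\}$ otherwise. Hence $J(-\eta)\le\kappa^\rho J(\eta)$, and (17) is strictly positive for every $\sigma$ provided that

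$$\Big(\frac{1+a}{1-a}\Big)^\rho\le\frac{p_i}{p_j}.\tag{18}$$

For the second step, suppose that some pair at MED has unequal probabilities. For every such pair, ordered so that $p_i>p_j$, take $\boldsymbol y_0=\overline{\boldsymbol x}_{ij}$ and $a=a_{ij}$, with $\varepsilon$ so small that $\mathcal A\subset\mathcal U_{ij}$. By (4), condition (18) holds with equality. The reassigned sets are disjoint, so the resulting detector outperforms ML detection at every SNR.

To find its coefficient, note that $\mathcal A$ differs from $\{0<t<a_{ij}s\}$ by a set on which $u_i,u_j\ge(1-a_{ij})\varepsilon$. That set is negligible for both points. With $q=Q(d/(2\sigma))$, the gain (17) is therefore

$$p_i\big[q-\Pi_{ij}(a_{ij})\big]-p_j\big[\Pi_{ij}(-a_{ij})-q\big]+o(q)=(p_i+p_j-2\mu_{ij}+o(1))\,q,$$

by (7) and (5). Subtracting these gains from the ML coefficient in (2) gives $D^\phi\to B^{\rm fix}$.

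For the third step, suppose that all pairs at MED have equal probabilities. Then $B^{\rm fix}=B^{\rm ml}$, so any detector that outperforms ML detection at every SNR attains the minimum in (9). It suffices to find one point $\boldsymbol y_0$ as in the first step and to choose $a$ small enough for (18).

The points equidistant from three constellation points form a finite union of affine subspaces of codimension two. A generic line segment from the interior of the Voronoi region of a most likely point to that of a less likely point avoids this union. The segment is covered by two closed sets, namely the union of the Voronoi regions of the most likely points and the union of the remaining ones. It meets both, and hence contains a point of their intersection. That point has exactly two nearest constellation points, whose probabilities differ, and can serve as $\boldsymbol y_0$. This proves (a).

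For (b), let $r_1(y)$ and $r_2(y)$ be the distances from $y$ to the nearest and second nearest points. Outside a finite set, $r_1<r_2$, and we denote the nearest index by $n(y)$. The set $\mathcal E=\{y:\phi_{n(y)}(y)<1\}$ has positive measure. Let $r_0$ be the essential infimum of $r_1$ on $\mathcal E$, and choose $0<\varepsilon<d$ such that no $\delta_{ij}$ lies in $(2r_0,2r_0+2\varepsilon)$.

We claim that $r_2\ge r_0+\varepsilon$ almost everywhere on $\mathcal E$. Indeed, if $r_0\le r_1<r_2<r_0+\varepsilon$, then $r_2-r_1<d$, so the two nearest points lie on opposite sides of $y$. Their distance is then $r_1+r_2\in(2r_0,2r_0+2\varepsilon)$, which was excluded.

Relative to ML detection, $\phi$ thus gains correct decisions only when $|Z|\ge r_0+\varepsilon$. It loses correct decisions on the set $\mathcal E\cap\{r_1<r_0+\varepsilon/2\}$, which has positive measure. For some $c>0$, therefore,

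$$P_{\rm s}^\phi(\sigma)-P_{\rm s}^{\rm ml}(\sigma)\ge\frac c\sigma\,e^{-(r_0+\varepsilon/2)^2/(2\sigma^2)}-2Q\Big(\frac{r_0+\varepsilon}{\sigma}\Big),$$

which is positive for all sufficiently small $\sigma$. ∎

## Appendix F: Proof of Theorem 7

We first prove the lower bound. By Lemma 3, we may assume that $\phi_j=1$ almost everywhere on $\mathcal B_j$ for every $j$. Consider a pair at MED with $p_i\ge p_j$, and write $\ell=\ell_{ij}$. At almost every $\boldsymbol y\in\mathcal U_{ij}$, the total integrand in (1) is at least $h_{ij}$ times

- $p_if(\boldsymbol y|\boldsymbol x_i)$, if $\boldsymbol y\in\mathcal B_j$;
- $p_jf(\boldsymbol y|\boldsymbol x_j)$, if $\boldsymbol y\in\mathcal B_i$;
- the smaller of these two quantities, otherwise.

We substitute $x=\lambda s$ and $z=\lambda t$ in (16). For fixed $(x,z)$, we have $\lambda u_i\to x+z$ and $\lambda u_j\to x-z$. The output thus eventually lies in $\mathcal B_j$ if $z>x$, in $\mathcal B_i$ if $z<-x$, and in neither if $|z|<x$. Since $p_je^z<p_ie^{-z}$ exactly when $z<\ell$, the limiting threshold is $\min\{x,\ell\}$. By Fatou's lemma, the lower limit of the contribution of $\mathcal U_{ij}$ to $D^\phi$ is at least

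$$h_{ij}\,\mathbb E\left[\int_{-\infty}^{\min\{G,\ell\}}p_je^z\,\mathrm dz+\int_{\min\{G,\ell\}}^\infty p_ie^{-z}\,\mathrm dz\right]=2h_{ij}\sqrt{p_ip_j}\;\mathbb E\cosh\big((\ell-G)^+\big).$$

Summing over the unordered pairs gives $\liminf D^\phi\ge B^{\rm seq}$.

Next, we show that the bound is attained. For $N=1$, the ML detector does so, since $\sqrt{p_ip_j}\cosh\ell_{ij}=(p_i+p_j)/2$. Let $N\ge2$. For each pair at MED with $p_i>p_j$, define

$$\mathcal C(\varepsilon)=\{0<t<s<\varepsilon\},\qquad \mathcal A(\varepsilon,\lambda)=\mathcal C(\varepsilon)\cap\{t<\ell/\lambda\},$$

and choose $\varepsilon_1$ such that $\mathcal C(\varepsilon_1)\subset\mathcal U_{ij}$ for all these pairs. Starting from the ML detector, reassigning a set $\mathcal A\subset\mathcal C(\varepsilon_1)$ to $\boldsymbol x_i$ lowers $D$ by $h_{ij}g(\mathcal A)+o(1)$, where

$$g(\mathcal A)=\frac{p_i\Pr\{\boldsymbol Y\in\mathcal A\mid\boldsymbol x_i\}-p_j\Pr\{\boldsymbol Y\in\mathcal A\mid\boldsymbol x_j\}}{Q(d/(2\sigma))}.$$

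The $o(1)$ term accounts for the other inputs, for which $\mathcal U_{ij}$ is negligible. For fixed $\varepsilon$, (16) and dominated convergence give, as $\lambda\to\infty$,

$$g(\mathcal A(\varepsilon,\lambda))\to g_{ij}:=\mathbb E\int_0^{\min\{G,\ell\}}(p_ie^{-z}-p_je^z)\,\mathrm dz=p_i+p_j-2\sqrt{p_ip_j}\,\mathbb E\cosh\big((\ell-G)^+\big).$$

We reassign the union of the disjoint sets $\mathcal A_n=\mathcal A(\varepsilon_n,\lambda_n)\setminus\mathcal C(\varepsilon_{n+1})$, $n\ge1$. On the closure of $\mathcal A_n$, we have $s\geq\varepsilon_{n+1}$ and $0\le t\le s$, so $u_j=s-t+t^2/d^2>0$. Each $\mathcal A_n$ is therefore negligible for $\boldsymbol x_j$.

The parameters are common to all pairs and are chosen inductively. Let $q_n$ denote $Q(d/(2\sigma))$ at $\lambda=\lambda_n$. Given $\varepsilon_n$ and the earlier sets, choose $\lambda_n\ge n$ so large that, at $\lambda=\lambda_n$,

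$$g(\mathcal A(\varepsilon_n,\lambda_n))\ge g_{ij}-\frac1n,\qquad \Pr\{\boldsymbol Y\in\mathcal A_1\cup\dots\cup\mathcal A_{n-1}\mid\boldsymbol x_j\}\le\frac{q_n}{n}.$$

Then choose $0<\varepsilon_{n+1}<\varepsilon_n$ so small that, at $\lambda=\lambda_n$, the set $\mathcal C(\varepsilon_{n+1})$ has probability at most $q_n/n$ under both $\boldsymbol x_i$ and $\boldsymbol x_j$. This set contains all later $\mathcal A_m$, as well as $\mathcal A(\varepsilon_n,\lambda_n)\setminus\mathcal A_n$. Hence $g(\bigcup_m\mathcal A_m)\ge g_{ij}-3/n$ at $\lambda=\lambda_n$. Together with (2), this gives $\liminf D^\phi\le B^{\rm seq}$ and proves (13).

It remains to order the constants, which we do term by term. If $p_i=p_j$, all four terms equal $h_{ij}p_i$. Let $p_i>p_j$. The term of $B^{\rm seq}$ exceeds that of $B^{\rm map}$ because $\Pr\{G<\ell\}>0$. For $N=1$, the terms of $B^{\rm seq}$, $B^{\rm fix}$, and $B^{\rm ml}$ all equal $h_{ij}(p_i+p_j)/2$. For $N\ge2$, the power mean inequality gives $\mu_{ij}<(p_i+p_j)/2$. Moreover, (5) and $\mathbb E\,e^{\pm a_{ij}G}=(1\mp a_{ij})^{-k}$ give

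$$\mu_{ij}=\sqrt{p_ip_j}\;\mathbb E\cosh(\ell-a_{ij}G).$$

Since $0<a_{ij}<1$, we have $|\ell-a_{ij}G|>(\ell-G)^+$ almost surely. The term of $B^{\rm fix}$ therefore exceeds that of $B^{\rm seq}$. ∎
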